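# A Short Convergence Proof of the Proportional-Integral Projected Gradient Method for Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proportional-integral projected gradient method (PIPG) of Yu, Elango, Topcu and Açıkmeşe minimizes a smooth convex function under conic constraints. Its primal-dual gap and constraint violation are $O(1/k)$ after $k$ iterations, and $O(1/k^2)$ and $O(1/k^3)$ if the function is strongly convex. We give a short proof of these rates with the original constants. The proof views the primal update as an ordinary projected gradient step on a function that already contains the next dual error. We also show that one clause of the original theorem, the accelerated gap bound at arbitrary comparison points, is false for the stated averaging weights. We prove the same bound for corrected weights.

## 1 Introduction

A conic optimization problem has the form

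$$
\underset{z}{\text{minimize}}\ \ f(z)\qquad\text{subject to}\quad Hz-g\in\mathbb K,\quad z\in\mathbb D. \tag{1}
$$

Here $f:\mathbb R^n\to\mathbb R$ is smooth and convex, $H\in\mathbb R^{m\times n}$, $g\in\mathbb R^m$, and the cone $\mathbb K\subset\mathbb R^m$ and the set $\mathbb D\subset\mathbb R^n$ are closed and convex. An approximate solution is judged by its primal-dual gap and by its violation of the conic constraint.

The proportional-integral projected gradient method (PIPG) of [Yu et al., 2022] solves (1) with two projections per iteration. That paper bounds both errors by $O(1/k)$ for convex $f$. For strongly convex $f$, its main theorem bounds the gap by $O(1/k^2)$ and the violation by $O(1/k^3)$.

Most of the work in the original proof goes into an inequality for a single iteration. It is obtained as a linear combination of fourteen relations, including a Bregman identity for $f$ and a completed square that controls a primal-dual cross term. Shorter arguments are known for the closely related primal-dual hybrid gradient method (PDHG), but they do not give this theorem; see Table 1.

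**Table 1.** Analyses of PDHG and PIPG.

| Analysis | Treatment of the coupling through $H$ | Covers the varying steps of PIPG | Bounds the violation for PIPG |
|---|---|---|---|
| [Chambolle and Pock, 2016] | block metric | no | no |
| [Lu and Yang, 2023] | block metric | no | no |
| [Yu et al., 2022] | cross term, bounded by a completed square | yes | yes |
| This work | absorbed into one smooth function | yes | yes |

Our proof adds the squared error of the next dual iterate to the Lagrangian and regards the sum as a function of the next primal iterate. The gradient of this function is the search direction of PIPG, and its smoothness constant is the reciprocal of the step size. The textbook estimate for a projected gradient step therefore handles the primal update and the dual correction together. Five inequalities replace the fourteen relations, and no cross term or block metric appears. We obtain the following results.

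1. For convex $f$, we prove [Yu et al., 2022, Thm. 1] as stated.
2. For strongly convex $f$, we prove the bounds of [Yu et al., 2022, Thm. 2] on the constraint violation and on the primal-dual gap, with the original averages and constants.
3. That theorem also asserts its gap bound with the saddle point replaced by an arbitrary comparison point. **This clause is false as stated**, and we give a counterexample. We prove it with the original bound after correcting the averaging weights. We also prove it for the original weights with an additional $O(1/k^2)$ term.

Section 2 collects the standard facts we use and discusses earlier analyses. Section 3 states the convergence results, whose complete proofs are Appendices A–C. Section 4 treats the false clause and is not needed for those proofs. Section 5 concludes.

## 2 Preliminaries and related work

### 2.1 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\pi_{\mathbb S}$ for the projection onto a nonempty closed convex set $\mathbb S$. A differentiable function $f$ is *$\mu$-strongly convex* if the left inequality below holds for all $x,y$, and *$\lambda$-smooth* if the right one does:

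$$
\tfrac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac\lambda2\|y-x\|^2. \tag{2}
$$

If $\gamma>0$ and $p=\pi_{\mathbb S}[x-\gamma q]$, then every $y\in\mathbb S$ satisfies

$$
\langle q,p-y\rangle\le\tfrac1{2\gamma}\big(\|x-y\|^2-\|p-y\|^2-\|p-x\|^2\big). \tag{3}
$$

This is the usual three-point inequality [Chen and Teboulle, 1993]. Its right side equals $\frac1\gamma\langle x-p,p-y\rangle$, so it only restates the optimality condition $\langle x-\gamma q-p,y-p\rangle\le0$ of the projection.

The polar cone of $\mathbb K$ is $\mathbb K^\circ:=\{w:\langle w,y\rangle\le0\text{ for all }y\in\mathbb K\}$. Moreau's decomposition [Bauschke and Combettes, 2017, Thm. 6.30] states that, for all $u\in\mathbb R^m$,

$$
u=\pi_{\mathbb K}[u]+\pi_{\mathbb K^\circ}[u],\qquad\langle\pi_{\mathbb K}[u],\pi_{\mathbb K^\circ}[u]\rangle=0. \tag{4}
$$

### 2.2 Related work

#### 2.2.1 Proportional-integral projected gradient method

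PIPG was introduced for equality constraints in [Yu et al., 2020] and for cones in [Yu et al., 2022]. Our references to the latter concern its arXiv version. The inequality in Lemma 1 below is Lemma 1 of that paper, and the plan of summing it and applying Jensen's inequality is also theirs. Our corrected weights occur in their proof, though not in their statement. Our contributions are the proof of the lemma and the results of Section 4.

#### 2.2.2 Primal-dual hybrid gradient method

With constant steps, PIPG is a form of PDHG [Chambolle and Pock, 2011; Condat, 2013; Vũ, 2013]. PDHG can be analyzed as a proximal point method in a block metric containing $H$ [He and Yuan, 2012; Chambolle and Pock, 2016]. The shortest such analysis we know is [Lu and Yang, 2023], which keeps the metric fixed and proves $O(1/k)$ bounds. Accelerated gap bounds are proved in [Chambolle and Pock, 2016] for recursively defined steps. They are proved in [Xie and Shi, 2019, Thm. 3.3] for explicit steps like those of PIPG, with the extrapolation factor matched to shifted linear averaging weights.

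#### 2.2.3 Augmented Lagrangian methods

Reading a primal-dual update as a gradient step on an augmented Lagrangian or a penalty function is an established idea [Shefi and Teboulle, 2014; Xu, 2017; Malitsky, 2017]. Closest to our argument are [Tran-Dinh and Zhu, 2020] and [Sabach and Teboulle, 2022], which use this reading to obtain accelerated rates for related methods. Our auxiliary function is an augmented Lagrangian up to an additive constant; see Remark 1. We write it in a form that makes a separate estimate for the multiplier update unnecessary.

## 3 Proportional-integral projected gradient method

Algorithm 1 is the method of [Yu et al., 2022].

> **Algorithm 1 (PIPG).** Given $z^1\in\mathbb D$, $v^1\in\mathbb K^\circ$ and step sizes $\alpha^j,\beta^j>0$, compute for $j=1,2,\dots$
>
> 1. $w^{j+1}=\pi_{\mathbb K^\circ}[v^j+\beta^j(Hz^j-g)]$
> 2. $z^{j+1}=\pi_{\mathbb D}[z^j-\alpha^j(\nabla f(z^j)+H^\top w^{j+1})]$
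> 3. $v^{j+1}=w^{j+1}+\beta^jH(z^{j+1}-z^j)$

We measure its errors by the Lagrangian and by half the squared distance to $\mathbb K$, which is a convex function:

$$
L(z,w):=f(z)+\langle Hz-g,w\rangle,\qquad d_{\mathbb K}(u):=\min_{y\in\mathbb K}\tfrac12\|u-y\|^2.
$$

The hypotheses are the original ones.

**Assumption 1.**

1. The function $f$ is continuously differentiable and satisfies (2) with $0\le\mu\le\lambda$.
2. Both the set $\mathbb D$ and the cone $\mathbb K$ are closed and convex.
3. The Lagrangian has a saddle point $(z^\star,w^\star)\in\mathbb D\times\mathbb K^\circ$. That is, $L(z^\star,w)\le L(z^\star,w^\star)\le L(z,w^\star)$ for all $(z,w)\in\mathbb D\times\mathbb K^\circ$.

As in [Yu et al., 2022], the *primal-dual gap* of $(\bar z,\bar w)\in\mathbb D\times\mathbb K^\circ$ is $L(\bar z,w^\star)-L(z^\star,\bar w)$. We abbreviate

$$
G^j(z,w):=L(z^{j+1},w)-L(z,w^{j+1}),\qquad d^j:=d_{\mathbb K}(Hz^j-g).
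$$

Both $d^j$ and $G^j(z^\star,w^\star)$ are nonnegative. At other comparison points $(z,w)$, the value $G^j(z,w)$ can be negative.

We begin with the estimate for one iteration.

**Lemma 1.** *Let Assumption 1 hold, let $\sigma\ge\|H\|^2$, and let $\alpha^j(\lambda+\sigma\beta^j)=1$. For all $(z,w)\in\mathbb D\times\mathbb K^\circ$,*

$$
\begin{aligned}
G^j(z,w)+\beta^jd^j\le{}&\tfrac12\big(\tfrac1{\alpha^j}-\mu\big)\|z^j-z\|^2-\tfrac1{2\alpha^j}\|z^{j+1}-z\|^2\\
&+\tfrac1{2\beta^j}\big(\|v^j-w\|^2-\|v^{j+1}-w\|^2\big).
\end{aligned}\tag{5}
$$

*Proof.* Given in Appendix A.

For convex $f$ and constant steps, the right side of (5) telescopes.

**Theorem 1.** *Let Assumption 1 hold with $\mu=0$. Run Algorithm 1 with $\beta^j=\beta>0$ and $\alpha^j=\alpha:=1/(\lambda+\sigma\beta)$, where $\sigma\ge\|H\|^2$. Define*

$$
\tilde z^k:=\frac1k\sum_{j=1}^kz^j,\qquad(\bar z^k,\bar w^k):=\frac1k\sum_{j=1}^k(z^{j+1},w^{j+1}),
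$$

*and $V^1(z,w):=\frac1{2\alpha}\|z^1-z\|^2+\frac1{2\beta}\|v^1-w\|^2$. For every $k\ge1$, the primal averages lie in $\mathbb D$, the dual average lies in $\mathbb K^\circ$, and all $(z,w)\in\mathbb D\times\mathbb K^\circ$ satisfy*

$$
d_{\mathbb K}(H\tilde z^k-g)\le\frac{V^1(z^\star,w^\star)}{\beta k},\qquad L(\bar z^k,w)-L(z,\bar w^k)\le\frac{V^1(z,w)}k.
$$

*Proof.* Given in Appendix B.

For strongly convex $f$, we divide (5) by the preceding primal step size before summing.

**Theorem 2.** *Let Assumption 1 hold with $\mu>0$, and put $\kappa:=\lambda/\mu$. Run Algorithm 1 with*

$$
\alpha^j=\frac2{(j+1)\mu+2\lambda},\qquad\beta^j=\frac{(j+1)\mu}{2\sigma},
$$

*where $\sigma>0$ and $\sigma\ge\|H\|^2$. Define*

$$
\begin{aligned}
\tilde z^k&:=\frac3{k(k^2+6k+11)}\sum_{j=1}^k(j+1)(j+2)z^j,\\
(\bar z^k,\bar w^k)&:=\frac2{k(k+5)}\sum_{j=1}^k(j+2)(z^{j+1},w^{j+1}),\\
(\hat z^k,\hat w^k)&:=\frac2{k(k+1+4\kappa)}\sum_{j=1}^k(j+2\kappa)(z^{j+1},w^{j+1}),
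\end{aligned}
$$

*and $V^1(z,w):=\frac{\mu+2\lambda}4\|z^1-z\|^2+\frac\sigma\mu\|v^1-w\|^2$. For every $k\ge1$, the primal averages lie in $\mathbb D$, the dual averages lie in $\mathbb K^\circ$, and*

$$
d_{\mathbb K}(H\tilde z^k-g)\le\frac{12\lambda\sigma V^1(z^\star,w^\star)}{\mu^2k(k^2+6k+11)}, \tag{6}
$$

$$
L(\bar z^k,w^\star)-L(z^\star,\bar w^k)\le\frac{4\lambda V^1(z^\star,w^\star)}{\mu k(k+5)}. \tag{7}
$$

*Moreover, all $(z,w)\in\mathbb D\times\mathbb K^\circ$ satisfy*

$$
L(\hat z^k,w)-L(z,\hat w^k)\le\frac{4\lambda V^1(z,w)}{\mu k(k+1+4\kappa)}\le\frac{4\lambda V^1(z,w)}{\mu k(k+5)}. \tag{8}
$$

*Proof.* Given in Appendix C.

**Remark 1.** Put $y^j:=\pi_{\mathbb K}[Hz^j-g+v^j/\beta^j]$. The auxiliary function $\psi$ in Appendix A differs by a constant from the augmented Lagrangian

$$
x\mapsto f(x)+\langle v^j,Hx-g-y^j\rangle+\tfrac{\beta^j}2\|Hx-g-y^j\|^2.
$$

The rule $\alpha^j(\lambda+\sigma\beta^j)=1$ is thus the usual step size of the projected gradient method for this function.

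**Remark 2.** The freedom to choose $w$ in (8) gives a further feasibility bound by a standard argument; see [Sabach and Teboulle, 2022, Sec. 4]. Let $p:=\pi_{\mathbb K^\circ}[H\hat z^k-g]$, so that $d_{\mathbb K}(H\hat z^k-g)=\frac12\|p\|^2$ by (4). If $p\ne0$, take $z=z^\star$ and $w=w^\star+p/\|p\|$. The left side of (8) is then at least $\|p\|$, and $V^1(z,w)$ is bounded independently of $k$. Hence $d_{\mathbb K}(H\hat z^k-g)=O(1/k^4)$.

## 4 The averaging weights

Besides (6) and (7), [Yu et al., 2022, Thm. 2] asserts that

$$
L(\bar z^k,w)-L(z,\bar w^k)\le\frac{4\lambda V^1(z,w)}{\mu k(k+5)}\qquad\text{for all }(z,w)\in\mathbb D\times\mathbb K^\circ. \tag{9}
$$

If $\lambda=\mu$, this is (8). In general, the original proof bounds $\sum_j(j+2\kappa)G^j(z,w)$ and then lowers the weights to $j+2$. That step is justified when the terms are nonnegative, as they are at the saddle point. At other points the conclusion itself can fail.

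**Proposition 1.** *There are an instance of Theorem 2 with $\sigma>\|H\|^2$ and an index $k$ such that*

$$
L(\bar z^k,v^1)-L(z^1,\bar w^k)>0=V^1(z^1,v^1).
$$

*Hence (9) is false, even if its right side is multiplied by any constant.*

*Proof.* Given in Appendix D.

Either the weights or the bound in (9) must therefore change. Inequality (8) changes the weights and keeps the bound. The next result keeps the weights and the rate.

**Proposition 2.** *In the setting of Theorem 2, all $k\ge1$ and $(z,w)\in\mathbb D\times\mathbb K^\circ$ satisfy*

$$
L(\bar z^k,w)-L(z,\bar w^k)\le\frac{4\lambda\big(V^1(z,w)+10V^1(z^\star,w^\star)\big)}{\mu k(k+5)}.
$$

*Proof.* Given in Appendix E.

Gap bounds with an additive term evaluated at the saddle point also appear in [Dai and Yan, 2026], where the term permits larger constant step sizes.

## 5 Conclusions

The convergence rates of PIPG follow from the projected gradient estimate for one auxiliary function and a telescoping sum. This gives every assertion of the two original convergence theorems except (9), which is false and can be replaced by either (8) or Proposition 2. We have not determined the smallest constant that can replace $10$ in that proposition.

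## Appendix A. Proof of Lemma 1

Fix $j$, $z$ and $w$, and write $\alpha=\alpha^j$ and $\beta=\beta^j$. Define

$$
\psi(x):=L(x,w)+\tfrac1{2\beta}\|w^{j+1}+\beta H(x-z^j)-w\|^2.
$$

This function is $f$ plus a quadratic with Hessian $\beta H^\top H$, so it is smooth with constant $\lambda+\sigma\beta=1/\alpha$. The vector $w$ cancels from its gradient:

$$
q:=\nabla\psi(z^j)=\nabla f(z^j)+H^\top w^{j+1}.
$$

Thus line 2 of Algorithm 1 is a projected gradient step on $\psi$. Using line 3, then smoothness, then (3), we get

$$
\begin{aligned}
L(z^{j+1},w)+\tfrac1{2\beta}\|v^{j+1}-w\|^2&=\psi(z^{j+1})\\
&\le\psi(z^j)+\langle q,z^{j+1}-z^j\rangle+\tfrac1{2\alpha}\|z^{j+1}-z^j\|^2\\
&\le\psi(z^j)+\langle q,z-z^j\rangle+\tfrac1{2\alpha}\big(\|z^j-z\|^2-\|z^{j+1}-z\|^2\big).
\end{aligned}\tag{A.1}
$$

Since $\psi(z^j)=L(z^j,w)+\frac1{2\beta}\|w^{j+1}-w\|^2$, inequality (3) for line 1 reads

$$
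\psi(z^j)\le L(z^j,w^{j+1})+\tfrac1{2\beta}\|v^j-w\|^2-\tfrac1{2\beta}\|w^{j+1}-v^j\|^2. \tag{A.2}
$$

By (4) and line 1, the point $Hz^j-g-(w^{j+1}-v^j)/\beta$ lies in $\mathbb K$. Hence the term subtracted in (A.2) is at least $\beta d^j$.

Finally, $q$ is also the gradient at $z^j$ of the $\mu$-strongly convex function $L(\cdot,w^{j+1})$, so

$$
L(z^j,w^{j+1})+\langle q,z-z^j\rangle\le L(z,w^{j+1})-\tfrac\mu2\|z^j-z\|^2. \tag{A.3}
$$

Adding (A.1), (A.2) and (A.3) gives (5). ∎

## Appendix B. Proof of Theorem 1

The averages lie in $\mathbb D$ and $\mathbb K^\circ$ by convexity. Summing (5) gives

$$
\sum_{j=1}^k\big(G^j(z,w)+\beta d^j\big)\le V^1(z,w).
$$

For the gap bound, discard the terms $\beta d^j$ and apply Jensen's inequality to the convex function $(x,u)\mapsto L(x,w)-L(z,u)$. For the violation bound, take $(z,w)=(z^\star,w^\star)$, discard the nonnegative terms $G^j$, and apply Jensen's inequality to $d_{\mathbb K}$. ∎

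## Appendix C. Proof of Theorem 2

Each average is a convex combination, so it lies in $\mathbb D$ or $\mathbb K^\circ$. Put $a_j:=\lambda+(j+1)\mu/2$ for $j\ge-1$. Then $1/\alpha^j=a_j$ and $1/\alpha^j-\mu=a_{j-2}$.

Multiply (5) by $a_{j-1}=\frac\mu2(j+2\kappa)$ and sum over $j$. The primal terms telescope exactly. The ratio $a_{j-1}/\beta^j=\sigma+(\lambda-\mu/2)/\beta^j$ decreases with $j$, so the dual terms sum to at most $\frac{a_0}{2\beta^1}\|v^1-w\|^2$. Since $a_{-1}=\lambda$, $\beta^1=\mu/\sigma$ and $a_0=\lambda+\mu/2\le2\lambda$, we obtain

$$
\begin{aligned}
&\frac\mu2\sum_{j=1}^k(j+2\kappa)\big(G^j(z,w)+\beta^jd^j\big)+\frac{a_{k-1}a_k}2\|z^{k+1}-z\|^2\\
&\qquad\le\frac{\lambda a_0}2\|z^1-z\|^2+\frac{\sigma a_0}{2\mu}\|v^1-w\|^2\le\lambda V^1(z,w).
\end{aligned}\tag{C.1}
$$

In particular $\sum_j(j+2\kappa)G^j(z,w)\le2\kappa V^1(z,w)$, and Jensen's inequality gives (8).

At $(z^\star,w^\star)$ every term on the left of (C.1) is nonnegative, so we may lower $j+2\kappa$ to $j+2$. This yields

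$$
\sum_{j=1}^k(j+2)G^j(z^\star,w^\star)+\frac\mu{2\sigma}\sum_{j=1}^k(j+1)(j+2)d^j\le2\kappa V^1(z^\star,w^\star).
$$

Jensen's inequality gives (7) from the first sum and (6) from the second. ∎

## Appendix D. Proof of Proposition 1

Take $n=m=1$ and

$$
f(z)=2z^2,\quad\mathbb D=\mathbb R,\quad\mathbb K=\{0\},\quad H=1,\quad g=0,\quad z^1=0,\quad v^1=1.
$$

Let $\mu=4$, $\sigma=2$ and $\lambda=N^3$, where $N\ge2$ is an integer. Assumption 1 holds with saddle point $(0,0)$. (To make $\lambda$ the smallest valid smoothness constant, add an unconstrained coordinate $s$ with cost $\lambda s^2/2$ and initial value $0$. It remains $0$ throughout.)

We have $L(\bar z^k,1)-L(0,\bar w^k)=2(\bar z^k)^2+\bar z^k$. It therefore suffices to find $N$ and $k$ with $\bar z^k>0$.

We compare the iterates with the solution of

$$
\xi'(t)=-\nu(t),\qquad\nu'(t)=t\,\xi(t),\qquad\xi(0)=0,\quad\nu(0)=1.
$$

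Here $\xi''+t\xi=0$. By Sturm comparison with $y''+y=0$ on $t\ge1$, the function $\xi$ has infinitely many positive zeros. They are simple because $\xi$ is not identically zero. Let $T$ be the second positive zero. Since $\xi'(0)<0$, we have $\xi'(T)<0$, that is, $\nu(T)>0$. Also $(\nu^2+t\xi^2)'=\xi^2$, so $\nu(T)^2=1+\int_0^T\xi^2\,dt>1$. Consequently

$$
\int_0^Tt\,\xi(t)\,dt=\nu(T)-1>0. \tag{D.1}
$$

The step sizes are $\beta^j=j+1$ and $\alpha^j=1/(N^3+2j+2)$. In terms of $x^j:=N^2z^j$, Algorithm 1 becomes

$$
x^{j+1}=x^j-\frac{N^2v^j+(j+5)x^j}{N^3+2j+2},\qquad v^{j+1}=v^j+\frac{j+1}{N^2}\,x^{j+1}.
$$

Put $h:=1/N$, $t_j:=(j-1)h$ and $k:=\lfloor TN\rfloor$. Uniformly for $1\le j\le k$,

$$
\begin{bmatrix}x^{j+1}\\v^{j+1}\end{bmatrix}=\left(I+h\begin{bmatrix}0&-1\\t_j&0\end{bmatrix}+O(h^2)\right)\begin{bmatrix}x^j\\v^j\end{bmatrix}.
$$

By Taylor's theorem, $(\xi(t_j),\nu(t_j))$ satisfies the same recursion up to an error $O(h^2)$. The distance $\varepsilon_j$ between the two sequences thus obeys $\varepsilon_1=0$ and $\varepsilon_{j+1}\le(1+Ch)\varepsilon_j+Ch^2$, with $C$ independent of $N$. Hence $\varepsilon_j\le he^{CT}$ for $j\le k+1$. As $N\to\infty$,

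$$
\sum_{j=1}^k(j+2)z^{j+1}=h\sum_{j=1}^k(t_{j+1}+2h)\,x^{j+1}\longrightarrow\int_0^Tt\,\xi(t)\,dt.
$$

By (D.1), $\bar z^k>0$ for all sufficiently large $N$. ∎

## Appendix E. Proof of Proposition 2

Keep $a_j$ from Appendix C. Put $V^\star:=V^1(z^\star,w^\star)$, $M:=\sqrt{2\lambda V^\star}$, $S:=k(k+5)/2$ and $e_j:=z^j-z^\star$. Inequality (C.1), which also holds for $k=0$, gives at the saddle point

$$
\|e_j\|^2\le\frac{M^2}{a_{j-2}a_{j-1}}\le\frac{M^2}{a_{j-2}^2}\le\frac{M^2}{\lambda^2}\qquad(j\ge1). \tag{E.1}
$$

Multiply (5) by $j+2$, discard the term containing $d^j$, and sum. Since $(j+2)/\beta^j$ decreases with $j$,

$$
\sum_{j=1}^k(j+2)G^j(z,w)\le\frac{3\sigma}{2\mu}\|v^1-w\|^2+\frac12\sum_{j=1}^{k+1}c_j\|z^j-z\|^2, \tag{E.2}
$$

where $c_1=3\lambda$, $c_j=\lambda-\mu$ for $2\le j\le k$, and $c_{k+1}=-(k+2)a_k$. These coefficients sum to $\sum_{j=1}^k(j+2)(a_{j-2}-a_j)=-\mu S$. The last term of (E.2) is therefore a concave quadratic in $z$. Expanding it about $z^\star$, maximizing over $z\in\mathbb R^n$, and using $c_{k+1}<0$, we bound it by

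$$
\frac12\sum_{j=1}^kc_j\|e_j\|^2+\frac1{2\mu S}\Big\|\sum_{j=1}^{k+1}c_je_j\Big\|^2. \tag{E.3}
$$

We have

$$
\sum_{j\ge2}\frac1{a_{j-2}a_{j-1}}=\frac2\mu\sum_{j\ge2}\Big(\frac1{a_{j-2}}-\frac1{a_{j-1}}\Big)\le\frac2{\mu\lambda}.
$$

By (E.1), the first term of (E.3) is thus at most $3V^\star+2(\kappa-1)V^\star\le3\kappa V^\star$.

For the second term, note that $\sum_{j\le k}c_j\le(k+2)\lambda$ and $a_k/a_{k-1}\le4/3$. Then (E.1) gives $\|\sum_jc_je_j\|\le\frac73(k+2)M$. Since $(k+2)^2\le3S$, the second term is at most $\frac{49}3\kappa V^\star\le17\kappa V^\star$.

Finally, $\frac{3\sigma}{2\mu}\|v^1-w\|^2\le2\kappa V^1(z,w)$. The right side of (E.2) is therefore at most $2\kappa\big(V^1(z,w)+10V^\star\big)$. Dividing by $S$ and applying Jensen's inequality completes the proof. ∎
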